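# The Value of the Arrival State in Transmission Scheduling over a Randomly Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Markov arrivals, the policy that minimizes average power under an average delay constraint depends on the backlog, the channel state and the latest arrivals. We ask how much the last variable is worth. Call a policy *blind* if it is a deterministic stationary function of backlog and channel state, increasing in the backlog. For i.i.d. fading and a convex energy function, we construct blind policies that achieve at most $A$ times the delay and $B$ times the power of any given policy, whenever $1/A+1/B\le 1$. This holds for every bounded arrival process independent of the channel, even if the given policy knows all future arrivals. The loss in Lagrangian cost is at most a factor of two. Both bounds are sharp over finite Markov sources, even for blind policies tuned to the source. The sources that show sharpness are not stochastically monotone. For a stochastically monotone source, we show that the power ratio at equal delay can still be arbitrarily large. Under Markov fading no constant factors suffice, already with three channel states and a stochastically monotone two-state source.

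**Index Terms**

Transmission scheduling, power-delay tradeoff, Markov arrivals, monotone policies, lower bounds.

## I. INTRODUCTION AND RELATED WORK

A wireless transmitter saves energy by sending slowly and by waiting for good channel states. Both lengthen its queue. The resulting tradeoff, and the structure of the policies that attain it, were studied by Berry and Gallager [2] and by Goyal, Kumar and Sharma [3]. With i.i.d. arrivals, the optimal rate is a function of the backlog and the channel state, and it increases with the backlog.

Agarwal, Borkar and Karandikar [1] treat Markov arrivals. The latest arrival count then becomes a third state variable, and for stochastically monotone sources they show that the optimal rate increases with it. They do not quantify the gain from this variable. Zhao et al. [4] derive threshold structures and algorithms for a discrete version of the model. For a queue with Markov modulated Poisson input, Kumar, Lewis and Topaloglu [5] compare the optimal control numerically with a heuristic that ignores the phase. Neely's backlog-based algorithms [6], [7] need no traffic statistics, but their guarantees are additive or concern large delays.

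The closest results come from processor speed scaling, where there is no fading. The idea of making power proportional to backlog goes back to Albers and Fujiwara [8]. Bansal, Chan and Pruhs [9] obtained the ratio two for fractional flow time plus energy with general power functions, using a potential on the difference between two backlogs. We borrow both ideas. Andrew et al. [10], [11] give upper and lower bounds of two for integral flow time, and our use of batches against steady streams follows [11]. In those lower bounds the input is chosen after the algorithm.

This paper bounds how far any use of arrival information can improve on blind policies. It goes beyond the work above in three ways.

1) We obtain the factor two, and its two-parameter form, for every i.i.d. fading law in slotted time. Here prescribing the mean power does not determine a policy, because the budget must be split among channel states. Our split is a water-filling rule whose slope in the backlog is limited to one.

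2) In our lower bounds the source is fixed first, and the blind policy may depend on its transition law. The competing policy uses only the three state variables of [1].

3) We show that channel memory destroys every constant factor guarantee, although the source remains independent of the channel.

Section II gives the model and Section III the results. Section IV proves the upper bound, and Sections V and VI prove the lower bounds. Section VII concludes. Two cost estimates are left to the Appendix.

## II. MODEL, PROBLEM FORMULATION AND ASSUMPTIONS

### A. System Model

We use the fluid model of [1], with an initially empty buffer:

$$x_1=w_1,\qquad x_{n+1}=x_n-y_n+w_{n+1},\qquad 0\le y_n\le x_n\wedge y_{max}.$$

Here $x_n$ is the backlog, $y_n$ the amount sent and $w_n\in[0,w_{max}]$ the latest arrivals. We write $z_n=x_n-y_n$ for the residual backlog, with $z_0=0$.

The channel process $\mu_n\in(0,\infty)$ is independent of the arrival process. Sending $y$ in state $\mu$ takes energy $\mu F(y)$, where $F$ is continuous, convex and increasing on $[0,y_max]$ with $F(0)=0$. The words increasing and decreasing are meant in the weak sense.

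### B. Problem Formulation

*Definition 1 (Delay and power):*

$$D=\limsup_{T\to\infty}\frac1T\sum_{n\le T}Ex_n,\qquad P=\limsup_{T\to\infty}\frac1T\sum_{n\le T}E[\mu_nF(y_n)].$$

The constrained problem is to minimize $P$ subject to a bound on $D$. The unconstrained problem is to minimize $P+\lambda D$ for a given $\lambda>0$.

*Definition 2 (Blind policy):* A policy is blind if $y_n=y(x_n,\mu_n)$ for a measurable function $y$ that is increasing in $x$. The function may be chosen with full knowledge of the laws of the source and the channel.

*Definition 3 (Reference policy):* A reference policy may base its action $y_n^*$ on the whole arrival sequence, on $\mu_1,\dots,\mu_n$ and on independent randomization. Its backlog, residual, delay and power are denoted $x_n^*,z_n^*,D^*,P^*$.

Every policy admitted in [1] is a reference policy.

### C. Conditions on the Source

The arrival kernel $p(a,dw)$ in [1] is Lipschitz in $a$ in total variation and satisfies a minorization condition $p(a,\cdot)\ge\delta\hat\nu(\cdot)$. It is also first order stochastically dominant (FSD), meaning that $p(a,\cdot)$ increases stochastically with $a$.

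By a *finite Markov source* we mean a stationary Markov chain $w_n$ on finitely many values, one of which can be reached in one step from all of them. Extend its kernel to $[0,w_{max}]$ linearly between these values and by constants outside them. The extension is Lipschitz and minorized, and it is FSD if the finite kernel is.

## III. SUMMARY OF MAIN RESULTS AND PROOF OUTLINE

### A. Channel Fading: i.i.d.

**Theorem 1:** Let the $\mu_n$ be i.i.d. with law $q$, and let $\kappa>0$. There is a blind policy $y_\kappa(x,\mu)$, depending only on $F,y_{max},q,\kappa$, that is 1-Lipschitz in $x$, decreasing in $\mu$, and has the following property. For every arrival process as in Section II-A and every reference policy,

$$D\le D^*+P^*/\kappa,\qquad P\le P^*+\kappa D^*. \tag{1}$$

Consequently:

1) The choice $\kappa=\lambda$ gives $P+\lambda D\le 2(P^*+\lambda D^*)$.

2) If $A,B>1$, $1/A+1/B\le1$ and $0<P^*,D^*<\infty$, the choice $\kappa=(B-1)P^*/D^*$ gives $D\le AD^*$ and $P\le BP^*$.

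No moment condition on $q$ is needed, so i.i.d. Rayleigh fading is included. The proof has three steps.

1) From a price that increases with the backlog, we define a policy and an energy allowance for each channel state.

2) We show that the policy spends at most its allowance. Up to a telescoping term, any competitor spends at least the allowance evaluated at its lead in backlog.

3) We choose the price so that the mean allowance at backlog $x$ is $\kappa x$ on a grid, and then refine the grid.

The constants cannot be improved, even for the Shannon energy function without fading.

**Theorem 2:** Let $\mu_n\equiv1$ and $F(y)=2^y-1$. For each of the following statements there exist $y_{max}$, a finite Markov source and a stationary policy $y^*(x,w)$ for which it holds.

1) Given $K<2$: every blind policy has $P+D>K(P^*+D^*)$.

2) Given $A,B>1$ with $1/A+1/B>1$: no blind policy has both $D\le AD^*$ and $P\le BP^*$.

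Thus a blind policy allowed $1+t$ times the delay needs $1+1/t$ times the power in the worst case. The sources in Theorem 2 are not FSD. Some slack in delay is necessary under FSD as well.

**Theorem 3:** Let $\mu_n\equiv1$, $F(y)=(y-1)^+$ and $y_{max}=3$. For every $B>1$ there are a three-state FSD source and a stationary policy $y^*(x,w)$ such that every blind policy with $D\le D^*$ has $P>BP^*$.

### B. Channel Fading: Markov

**Theorem 4:** For every $K$ there exist a convex $F$, a bound $y_{max}$, a three-state Markov channel and an independent two-state FSD source with the following properties.

1) A stationary policy $y^*(x,w,\mu)$, increasing in $x$ and $w$ and decreasing in $\mu$, has $P^*+D^*\le20$.

2) Every blind policy has $P+D\ge K$.

In the example, each outage ends with one good slot. Clearing the queue in that slot is worthwhile only if the source is in its high state, and the random outage length hides that state from the backlog.

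*Note 1:* Theorems 3 and 4 remain true for a strictly convex $F$. Add a small multiple of $y^2$ to $F$. This lowers no policy's cost, and the bounds on $P^*$ in the proofs have slack.

*Note 2:* All three lower bounds use monotonicity in the backlog. We claim nothing about nonmonotone rules, which could use the digits of a fluid backlog as memory.

## IV. FINITE HORIZON COMPARISON UNDER I.I.D. FADING

This section proves Theorem 1. Fix $\Delta>0$ and put $c(y)=\mu F(y)+\Delta y^2$. We suppress $\mu$ when it is fixed.

For $g\ge0$, let $Y(g)$ be the unique maximizer of $gy-c(y)$ on $[0,y_{max}]$. It is continuous and increasing in $g$, decreasing in $\mu$, and $Y(0)=0$. By concavity,

$$c(v)-c(u)\le g(v-u)\quad\text{if } 0\le u\le v\le Y(g), \tag{2}$$

$$c(v)-c(u)\ge g(v-u)\quad\text{if } Y(g)\le u\le v\le y_{max}. \tag{3}$$

In particular $c(Y(g))\le g\,y_{max}$, and $Y(g)\to y_{max}$ as $g\to\infty$.

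Let $J$ be $[0,\infty)$, or $[0,L]$ with $L$ a multiple of $\Delta$. Take numbers $0=g_0\le g_1\le\cdots$ that do not depend on $\mu$. Define a *price* on $J$ by $g(0)=0$ and $g(t)=g_k$ for $(k-1)\Delta<t\le k\Delta$. Put $Y_t=Y(g(t))$ and $\Phi(x)=\int_0^xg(t)\,dt$.

*Definition 4 (Policy and allowance):*

$$y(x)=y_{max}\wedge\min_{t\in[0,x]\cap J}\,[Y_t+x-t],\qquad x\ge0,$$

$$m(x)=\min_{t\in[0,x]}\,[c(Y_t)+\Phi(x)-\Phi(t)],\qquad x\in J.$$

The minima are attained, since $t\mapsto Y_t$ is increasing and left continuous, hence lower semicontinuous.

**Lemma 1:** We have $0\le y(x)\le x$. The functions $y(x)$, $x-y(x)$ and $m(x)$ are increasing in $x$, and $y$ is decreasing in $\mu$. Moreover $c(y(x))\le m(x)$ on $J$.

*Proof:* Taking $t=0$ gives $y(x)\le x$. For $x\in J$, taking $t=x$ gives $y(x)\le Y_x$ and $m(x)\le c(Y_x)$.

Increase $x$ to $x'$. The old terms in both minima increase. The new terms are at least $Y_x$ and $c(Y_x)$ respectively. So $y$ and $m$ are increasing. The old terms also give $y(x')\le y(x)+x'-x$. Monotonicity in $\mu$ is inherited from $Y$.

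If $(k-1)\Delta\le s\le s'\le k\Delta$, then $y(s)\le y(s')\le Y(g_k)$. By (2), $c(y(s'))-c(y(s))\le g_k(s'-s)$. Summing over the steps between $t$ and $x$ gives

$$c(y(x))\le c(y(t))+\Phi(x)-\Phi(t)\le c(Y_t)+\Phi(x)-\Phi(t).$$

Now minimize over $t$. ∎

The next lemma is the main step.

**Lemma 2:** Let $d\in J$, $u\in[0,y_{max}]$ and $z=d+u-y(d+u)$. Then $z\in J$ and

$$m(d)+\Phi(z)\le c(u)+\Phi(d).$$

*Proof:* Put $x=d+u$.

*Case 1: $z>d$.* Then $y(x)<u\le y_{max}$, so $y(x)=Y_t+x-t$ for some $t\in[0,x]\cap J$. Thus $z=t-Y_t\le t$. It follows that $z\in J$ and $Y_d\le Y_z\le Y_t\le y(x)$. Since $u-y(x)=z-d$, inequality (3) gives

$$c(u)-c(y(x))\ge g(z)(z-d)\ge\Phi(z)-\Phi(d).$$

The claim follows because $c(y(x))\ge c(Y_d)\ge m(d)$.

*Case 2: $z\le d$.* Clearly $z\in J$. We first find $t\in[z,d]$ with

$$Y_t\le u+t-z. \tag{4}$$

If $y(x)\ge Y_d$, take $t=d$. Otherwise $y(x)=Y_t+x-t<Y_d$ for some $t\le x$. This forces $t<d$, and $t-z=Y_t\ge0$, so (4) holds.

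Now let $t$ be the least point of $[z,d]$ satisfying (4). It exists by lower semicontinuity. For $z\le s<t$ we have $u+s-z<Y_s$. Hence $u+t-z\le y_{max}$, and by (2) the right derivative of $c$ at $u+s-z$ is at most $g(s)$. Integration gives

$$c(Y_t)\le c(u+t-z)\le c(u)+\Phi(t)-\Phi(z).$$

Substitute this in $m(d)\le c(Y_t)+\Phi(d)-\Phi(t)$. ∎

We next choose the price. Write $E_q$ for the average over $\mu$.

**Lemma 3:** The interval $J$ and the price can be chosen so that

$$E_q\,c(y(x))\le\kappa(x+\Delta)\quad(x\ge0),\qquad E_q\,m(d)\ge\kappa(d-\Delta)\quad(d\in J).$$

*Proof:* Let $\bar P=E_q\,c(y_{max})\in(0,\infty]$. If $\bar P=\infty$, take $J=[0,\infty)$. Otherwise let $L$ be the largest multiple of $\Delta$ with $\kappa L<\bar P$.

The values $m_k=m(k\Delta)$ satisfy $m_0=0$ and

$$m_{k+1}=\min\{c(Y(g_{k+1})),\ m_k+g_{k+1}\Delta\}.$$

We choose the $g_k$ inductively so that $E_qm_k=\kappa k\Delta$. Suppose this is done up to $k$ and that $(k+1)\Delta\in J$. The function

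$$\psi(g)=E_q\min\{c(Y(g)),\ m_k+g\Delta\}$$

is continuous by bounded convergence. By monotone convergence it tends to $\bar P>\kappa(k+1)\Delta$ as $g\to\infty$. So a suitable $g_{k+1}\ge g_k$ exists provided $\psi(g_k)\le\kappa(k+1)\Delta$.

For $k=0$ we have $\psi(0)=0$. For $k\ge1$ and every $\mu$,

$$\min\{c(Y(g_k)),\ m_k+g_k\Delta\}-m_k\le m_k-m_{k-1}.$$

Indeed, if $m_k=c(Y(g_k))$ the left side is zero, and otherwise the right side equals $g_k\Delta$. Averaging gives the required bound on $\psi(g_k)$.

On $J$, both assertions now follow from Lemma 1 by passing to a neighbouring grid point. For $x>L$, use $E_q\,c(y(x))\le\bar P\le\kappa(L+\Delta)$. ∎

*Proof of Theorem 1:* Run this policy and a reference policy on the same arrivals and channel. Let $d_n=(x_n-x_n^*)^+$, so that $d_1=0$.

By Lemma 1, the map $Z(x)=x-y(x,\mu_n)$ is nonnegative, increasing and 1-Lipschitz. Since $x_n\le d_n+y_n^*+z_n^*$,

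$$d_{n+1}=(Z(x_n)-z_n^*)^+\le Z(d_n+y_n^*).$$

By Lemma 2 and induction, $d_n\in J$ for all $n$, and

$$m(d_n,\mu_n)+\Phi(d_{n+1})-\Phi(d_n)\le\mu_nF(y_n^*)+\Delta y_{max}^2 .$$

The channel state $\mu_n$ is independent of $d_n$. Sum over $n$, take expectations, and use Lemma 3 and $\Phi\ge0$:

$$\kappa\sum_{n\le T}E(x_n-x_n^*)^+\le\sum_{n\le T}E[\mu_nF(y_n^*)]+T\Delta(\kappa+y_{max}^2). \tag{5}$$

It remains to let $\Delta\to0$. The policies are uniformly bounded, decreasing in $\mu$ and 1-Lipschitz in $x$. Apply Helly's selection theorem at each rational $x$ and diagonalize. This gives a sequence that converges at every $(x,\mu)$ to a blind policy $y_\kappa$ with the same properties. The choice does not involve the arrivals.

By induction on $n$ and the Lipschitz bound, the backlogs converge on every sample path. Fatou's lemma, applied to (5) and to Lemma 3, gives

$$\kappa\sum_{n\le T}E(x_n-x_n^*)^+\le\sum_{n\le T}E[\mu_nF(y_n^*)],\qquad E_q[\mu F(y_\kappa(x,\mu))]\le\kappa x.$$

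The first inequality yields $D\le D^*+P^*/\kappa$. The second yields $P\le\kappa D$, since $\mu_n$ is independent of $x_n$. This proves (1). The two consequences follow by substitution, as $1/A+1/B\le1$ is equivalent to $(A-1)(B-1)\ge1$. ∎

## V. AVERAGE COST LOWER BOUNDS WITHOUT FADING

### A. Proof of Theorem 2

The source mixes batches, which call for little power at a large backlog, with steady streams, which call for much power at a small backlog. Both occur at many scales.

Fix an integer $R\ge2$ and let $M$ be a large integer. Until the last step, $o(1)$ refers to $M\to\infty$ and is uniform over blind policies. Put

$$r_j=\log_2(1+jM)\ \ (1\le j\le R),\qquad s=y_{max}=r_R,\qquad\eta=M^{-4}.$$

Thus $F(r_j)=jM$ and $s<M$. Let $b_i=i^{-2}-(i+1)^{-2}$ for $i<R$ and $b_R=R^{-2}$. With $H=\sum_{i\le R}1/i$,

$$\sum_{l\ge i}b_l=i^{-2},\qquad\sum_i ib_i\le2,\qquad\sum_i i^2b_i\le2H. \tag{6}$$

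The source has *steady* values $r_1,\dots,r_R$ and *ordinary* values $0,M,2M,\dots,RM$. It moves as follows.

- From an ordinary value, it goes to $iM$ with probability $\eta sb_i/M$, to $r_j$ with probability $\eta^2j^{-2}$, and otherwise to $0$.
- From $r_j$, it goes to $0$ with probability $\eta$ and otherwise stays.

Let $\pi$ be the stationary probability of the ordinary values. Then $r_j$ has probability $\pi\eta j^{-2}$ and $iM$ has probability $\pi\eta sb_i/M$. Put $U=\pi\eta M$.

The reference policy sends $r_j$ when $w=r_j$. In ordinary slots it sends $x\wedge v$, where $v=\log_2M-\sqrt{\log_2M}$.

**Lemma 4:** $P^*\le U(H+o(1))$ and $D^*\le U(H+o(1))$.

*Proof:* See Appendix A. ∎

**Lemma 5:** Fix $\theta>0$. Every blind policy satisfies

$$P+\theta D\ge U\big[(1+\theta)H+S-3\theta-o(1)\big],\qquad S=\sum_{i=1}^R\sum_{j=2}^R\min\{i^{-2},\theta j^{-2}\}.$$

*Proof:* Assume $D<\infty$. For $1\le i,j\le R$, let $\chi_{ij}=1$ if $y((i-1)M)\ge r_j$, and $\chi_{ij}=0$ otherwise. We bound three disjoint parts of the cost.

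*Slots after a batch.* Say that slot $n$ has type $i$ if, for some $k\ge0$ and some $l$, the last nonzero arrival was $w_{n-k}=lM$ and

$$(i-1)M<lM-ks\le iM.$$

Each $l\ge i$ gives $M/s+O(1)$ values of $k$. For each of them, the $k$ zero arrivals have conditional probability $1-o(1)$. By (6), type $i$ therefore has stationary probability $\pi\eta(i^{-2}+o(1))$.

In such a slot $x_n\ge lM-ks>(i-1)M$. Monotonicity gives $F(y_n)\ge M\sum_j\chi_{ij}$. Since $\sum_i(i-1)i^{-2}\ge H-2$, these slots contribute at least

$$U\Big[\theta(H-2)+\sum_{i,j}\chi_{ij}\,i^{-2}-o(1)\Big]. \tag{7}$$

*Backlog in steady slots.* For $j<R$ let $I_j=\sum_i(1-\chi_{ij})$. By monotonicity, $y(x)<r_j$ for $x\le(I_j-1)M$. Consider a run of the value $r_{j+1}$. At or below this level, the backlog rises by at least $r_{j+1}-r_j$ per slot, and this gap stays bounded away from zero as $M\to\infty$. Above the level, the backlog falls by at most $s$ per slot.

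Hence the backlog is at least $(I_j-1)M-s$ once the run has lasted $M^2$ slots. Since $(1-\eta)^{M^2}\to1$ and $\sum_j(j+1)^{-2}\le1$, the contribution is at least

$$\theta U\Big[\sum_i\sum_{j<R}(1-\chi_{ij})(j+1)^{-2}-1-o(1)\Big]. \tag{8}$$

*Energy in steady slots.* Convexity gives $F(y)\ge jM+F'(r_j)(y-r_j)$. Over a run of $r_j$ from slot $t$ to slot $t'$,

$$\sum_{n=t}^{t'}(y_n-r_j)=z_{t-1}-z_{t'}\ge-x_{t'}.$$

A run ends with probability $\eta$ in each slot, whatever the backlog. So the expected energy in steady slots up to time $T$ is at least

$$TUH-F'(s)\Big[\eta\sum_{n\le T}Ex_n+Ex_T\Big].$$

Since $D<\infty$, $Ex_T$ is bounded along a subsequence. Along it, this part contributes at least $UH-\eta F'(s)D$, and $\eta F'(s)=o(1)$.

Add the three parts. For each $i$ and each $j<R$, the terms in (7) and (8) total at least $\min\{i^{-2},\theta(j+1)^{-2}\}$, whatever $\chi_{ij}$ is. Moving the term $o(1)D$ to the left gives the lemma. ∎

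Splitting the sum at $j=i\sqrt\theta$ shows that, as $i\to\infty$,

$$\sum_{j\ge2}\min\{i^{-2},\theta j^{-2}\}\sim 2\sqrt\theta/i.$$

The terms with $i\le R<j$ total at most $\theta$. Hence $S/H\to2\sqrt\theta$ as $R\to\infty$. Given $\epsilon>0$, we can therefore choose $R$ and then $M$ so that every blind policy satisfies

$$P+\theta D\ge\big[(1+\sqrt\theta)^2-\epsilon\big]\max(P^*,D^*).$$

Taking $\theta=1$ proves part 1).

For part 2), take $\sqrt\theta=1/(A-1)$. The hypothesis $(A-1)(B-1)<1$ then gives $B+\theta A<(1+\sqrt\theta)^2$. A blind policy with $D\le AD^*$ and $P\le BP^*$ would have $P+\theta D\le(B+\theta A)\max(P^*,D^*)$. This is impossible for small $\epsilon$. ∎

### B. Proof of Theorem 3

Fix an integer $L>24B+1$. We choose $\eta$, $\epsilon$ and $\delta$ small, in that order, with $1/\epsilon$ an integer.

The source takes the values $0$, $r=1+\epsilon$ and $r'=1+2\epsilon$. It moves to $r'$ with probability $\delta\eta$ from $0$ or $r$, and with probability $1-\delta$ from $r'$. Otherwise it picks $0$ or $r$ uniformly. This source is FSD, and $r'$ has stationary probability $\eta/(1+\eta)$. Let $\ell_n$ be the length of the run of $r$ ending at slot $n$, with $\ell_n=0$ if $w_n\ne r$.

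The reference policy sends $\max(1,x-1)$ when $w=r$ and empties the buffer otherwise. Then $z_n^*=\min(\epsilon\ell_n,1)$, so these actions are feasible. It spends energy in three situations:

- $\epsilon$ in each slot with $\ell_n>1/\epsilon$;
- $2\epsilon$ in each slot with $w_n=r'$;
- at most one further unit on entering $r'$.

Thus

$$P^*\le\epsilon2^{-1/\epsilon}+2\epsilon\eta+\delta\eta<3\epsilon\eta.$$

Suppose a blind policy has $P\le3B\epsilon\eta$. We show that $D>D^*$. First we claim that

$$y\big(1+(L^2+2)\epsilon\big)\le1+\epsilon/2. \tag{9}$$

Suppose not, and consider a block of $L^2+3$ slots with $w=r$ throughout. If the first $L^2+2$ slots use less than $\epsilon/2$ of energy, the last backlog exceeds $1+(L^2+2)\epsilon$, and the last slot uses more than $\epsilon/2$. So every such block uses at least $\epsilon/2$. A given block is of this kind with probability at least $4^{-(L^2+3)}$. Hence $P\ge c_L\epsilon$, with $c_L>0$ depending only on $L$. Choosing $\eta<c_L/(3B)$ proves (9).

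By (9), if $w_n=r'$ and $z_{n-1}\le L^2\epsilon$, then $z_n\ge z_{n-1}+\epsilon$. Consider a block of $L$ slots with $w=r'$ throughout. Either one of its residuals exceeds $L^2\epsilon$, or they rise by at least $\epsilon$ at each step. In both cases they sum to at least $\epsilon L(L-1)/2$. A given block is of this kind with probability at least $\eta/2$. As $z^*_n=0$ in these slots, they add at least $\epsilon\eta(L-1)/4$ to $D-D^*$.

In slots with $w_n=0$ we have $z_n\ge0=z_n^*$. In slots with $w_n=r$,

$$z_n\ge\epsilon\ell_n-\sum_{0\le i<\ell_n}F(y_{n-i})\ge z_n^*-\sum_{0\le i<\ell_n}F(y_{n-i}).$$

A run of $r$ continues with probability at most $1/2$. So, given the history up to slot $t$, the term $F(y_t)$ appears in at most two of these sums on average. Therefore

$$D-D^*\ge\epsilon\eta(L-1)/4-2P\ge\epsilon\eta\,[(L-1)/4-6B]>0.\qquad∎$$

## VI. AVERAGE COST LOWER BOUND UNDER MARKOV FADING

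This section proves Theorem 4. Let $k$ be a large multiple of $10$, and put

$$F(y)=y+k^5(y-2)^+,\qquad y_{max}=2k^4.$$

The channel has three states.

| State | $\mu$ | Transition |
|---|---|---|
| Normal, $\mathsf N$ | $1$ | to $\mathsf O$ with probability $k^{-4}$, otherwise stays |
| Outage, $\mathsf O$ | $k^5$ | to $\mathsf G$ with probability $k^{-2}$, otherwise stays |
| Good, $\mathsf G$ | $k^{-2}$ | to $\mathsf N$ |

The source takes the values $1$ and $2$. It moves from $1$ to $2$ with probability $k^{-5}$ and back with probability $k^{-4}$, so it is FSD. Both chains are stationary. In particular $\Pr(w_n=2)=1/(k+1)$ and $\Pr(\mathsf O)\le k^{-2}$.

The reference policy sends nothing in $\mathsf O$. It sends $x\wedge y_{max}$ in $\mathsf G$ when $w=2$, and $x\wedge2$ in all other cases. It has the monotonicity stated in Theorem 4.

**Lemma 6:** $D^*\le15$ and $P^*<5$.

*Proof:* See Appendix B. ∎

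**Lemma 7:** For all large $k$, every blind policy has $P+D\ge k/2500$.

*Proof:* Say that a cycle starts at $t$ if slot $t-1$ is normal and slot $t$ is an outage. This has probability $(1+o(1))k^{-4}$. The outage length $\ell$ is geometric with mean $k^2$, and slot $t+\ell$ is good. We count costs within single cycles, so no cost is counted twice.

*Case 1: $y(2k^2,\mathsf G)\ge k^2$.* Consider a cycle with $3k^2\le\ell<4k^2$. If at least $k^2$ is sent during the outage, the energy is at least $k^7$. Otherwise the good slot has backlog at least $2k^2$ and uses energy at least $k^3(k^2-2)$. Hence

$$P\ge(e^{-3}-e^{-4}-o(1))\,k.$$

*Case 2: $y(2k^2,\mathsf G)<k^2$.* Let $\mathcal E_t$ be the event that

- a cycle starts at $t$, with $0.8k^2\le\ell<0.9k^2$;
- the $k^4$ slots after the good slot are normal;
- $w_n=2$ for $t\le n\le t+\ell+k^4$.

By independence, $\Pr(\mathcal E_t)=(\gamma+o(1))k^{-5}$, where $\gamma=e^{-2}(e^{-0.8}-e^{-0.9})>0.0057$.

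Suppose that $\mathcal E_t$ occurs and $z_{t-1}\le0.1k^2$. Let $Q$ be the amount sent during the outage plus the sum of $(y_n-2)^+$ over the $k^4$ normal slots. If $Q>0.1k^2$, the energy is at least $0.1k^7$.

Otherwise the backlog in the good slot lies in $[1.5k^2,1.9k^2]$. By monotonicity, less than $k^2$ is sent there. The backlog then stays above $0.4k^2$ for $k^4$ slots. In either case, energy plus total backlog over the cycle is at least $0.4k^6$.

Given the past, a cycle starts with probability at most $k^{-4}$. By Markov's inequality, the probability that a cycle starts at $t$ with $z_{t-1}>0.1k^2$ is at most $10k^{-6}Ex_{t-1}$. Averaging over $t$,

$$P+D\ge0.4k^6\big[(\gamma+o(1))k^{-5}-10k^{-6}D\big]=(0.4\gamma+o(1))k-4D.$$

Thus $P+D\ge(0.08\gamma+o(1))k$, which exceeds $k/2500$ for large $k$. ∎

Lemmas 6 and 7 prove Theorem 4.

## VII. CONCLUSIONS

Under i.i.d. fading, knowledge of the arrivals, past or future, improves the Lagrangian cost of the best blind policy by at most a factor of two. For the constrained problem, the delay and power factors $A,B>1$ that blind policies can guarantee over finite Markov sources are exactly those with $1/A+1/B\le1$. Under Markov fading, the arrival variable used in [1] can be worth an arbitrarily large factor.

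We have not determined the best Lagrangian factor when the fading is i.i.d., the source is FSD and the blind policy is tuned to it. Theorem 1 bounds it by two. We also leave open whether a constant factor holds for FSD channels, since the channel in Theorem 4 is not FSD.

## APPENDIX

Both proofs concern the reference policy, so we drop the stars on $x_n,y_n,z_n$.

### A. Proof of Lemma 4

Note that $s/v\to1$ and $F(v)=o(M)$. The steady slots use power $\sum_j\pi\eta j^{-2}\,jM=UH$. In ordinary slots $F(y)\le yF(v)/v$. By (6), the average amount sent in them is at most $2\pi\eta s$ per unit time. Their power is therefore $o(U)$.

For the delay, let $h(x)=x^2/(2v)+x$. Then

$$h((x-v)^+)\le h(x)-x,\qquad h(z+X)=h(z)+h(X)+zX/v.$$

Put $V_n=h(x_n)$ in ordinary slots and $V_n=h(z_n)+z_n/\eta$ in steady slots. In a steady slot the conditional mean of $V_{n+1}-V_n$ is $-z_n\le-x_n+s$. In an ordinary slot, by (6), it is at most

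$$-x_n+\eta\Big(\frac{2s}v+2\Big)x_n+\frac{\eta s}M\sum_ib_ih(iM),$$

and the last term is at most $\eta(MHs/v+2s)$. Steady slots have probability at most $2\pi\eta$. Averaging over time and using $V_n\ge0$ gives

$$(1-o(1))D^*\le\pi\eta\,(MHs/v+4s)=U(H+o(1)).\qquad∎$$

### B. Proof of Lemma 6

Let $V_n=z_n^2+a_nz_n$. Here $a_n=5k^2$ in an outage. Outside outages, $a_n=0$ if $w_n=1$ and $a_n=3k^4$ if $w_n=2$. Given $z_n=z$, the next value is bounded as follows.

| Slot $n+1$ | Upper bound on $V_{n+1}$ |
|---|---|
| $\mathsf O$ | $z^2+(5k^2+4)z+10k^2+4$ |
| $\mathsf N$ or $\mathsf G$, with $w=1$ | $\min\{z^2,(z-1)^2\}$ |
| $\mathsf N$, with $w=2$ | $z^2+3k^4z$ |
| $\mathsf G$, with $w=2$ | $z^2$ |

For the last row, either $z_{n+1}=0$ or $z=z_{n+1}+2k^4-2$. In the second case $z^2\ge z_{n+1}^2+3k^4z_{n+1}$.

We bound the drift, that is, the conditional mean of $V_{n+1}-V_n$, in three cases.

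1) Outside an outage with $w_n=1$, the first row has probability at most $k^{-4}$ and the third at most $k^{-5}$. Otherwise the second row applies. For $k\ge10$ the drift is at most $-z+2$.

2) Outside an outage with $w_n=2$, the third row leaves $V$ unchanged. The other outcomes have total probability between $k^{-4}$ and $2k^{-4}$, and change $V$ by at most $-k^4z+10k^2+4$. The drift is again at most $-z+2$.

3) In an outage, staying changes $V$ by at most $4z+10k^2+4$. Leaving has probability $k^{-2}$ and changes $V$ by at most $-5k^2z$. The drift is at most $-z+10k^2+4$.

Since $\Pr(\mathsf O)\le k^{-2}$, the time average of $Ez_n$ is at most $13$. Hence $D^*\le15$.

The policy sends only when $\mu_n\le1$, so the linear part of $F$ contributes at most $2$ to $P^*$. The excess $u_n=(y_n-2)^+$ is nonzero only in good slots with $w_n=2$, where it costs $k^3$ per unit. With $I_n=1\{w_n=2\}$,

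$$u_n=I_n\big(z_{n-1}-z_n+2\cdot1\{\text{slot }n\text{ is }\mathsf O\}\big).$$

Now use $I_nz_{n-1}\le I_{n-1}z_{n-1}+(1-I_{n-1})I_nz_{n-1}$ and telescope. The time average of $Eu_n$ is at most $13k^{-5}+2k^{-3}$. Thus $P^*\le4+13k^{-2}<5$. ∎

## REFERENCES

[1] M. Agarwal, V. S. Borkar, and A. Karandikar, "Structural properties of optimal transmission policies over a randomly varying channel," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

[2] R. Berry and R. Gallager, "Communication over fading channels with delay constraints," *IEEE Transactions on Information Theory*, vol. 48, pp. 1135–1149, 2002.

[3] M. Goyal, A. Kumar, and V. Sharma, "Power constrained and delay optimal policies for scheduling transmission over a fading channel," in *Proc. INFOCOM*, 2003.

[4] X. Zhao, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal and energy-efficient communications with Markovian arrivals," arXiv:1908.11797.

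[5] R. Kumar, M. E. Lewis, and H. Topaloglu, "Dynamic service rate control for a single server queue with Markov modulated arrivals," arXiv:1307.2601.

[6] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[7] M. J. Neely, "Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs," arXiv:1411.4740.

[8] S. Albers and H. Fujiwara, "Energy-efficient algorithms for flow time minimization," *ACM Transactions on Algorithms*, vol. 3, 2007.

[9] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM Transactions on Algorithms*, vol. 9, 2013.

[10] L. L. H. Andrew, A. Wierman, and A. Tang, "Optimal speed scaling under arbitrary power functions," *ACM SIGMETRICS Performance Evaluation Review*, vol. 37, 2009.

[11] L. L. H. Andrew, M. Lin, and A. Wierman, "Optimality, fairness, and robustness in speed scaling designs," in *Proc. ACM SIGMETRICS*, 2010.
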